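\documentclass[pra,aps,onecolumn,notitlepage,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\def\>{\rangle}
\def\<{\langle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\DeclareMathOperator{\tr}{Tr}

\begin{document}

\title{Bounding the quantum Fisher information of code-based probe states after erasures\\ by counting pairs of codewords}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A quantum sensor that loses some of its qubits can remain useful if its probe state is well chosen.
Ouyang and Rengaswamy studied the uniform superposition over a classical binary code as a probe for a uniform $Z$ field, with a known set of qubits erased.
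Assuming that the resulting shortened codes are pairwise disjoint, they bounded the quantum Fisher information from below by the variances of the weights in these codes.
Here we derive their bound from the definition of the Fisher information in two short chains of inequalities.
The entries of the erased density matrix count the shortened codes that contain a given pair of words, and such a count $N$ satisfies $N^2\ge N$.
Disjointness is never used, so the bound holds for every nonempty binary code, whatever its minimum distance.
A second short argument recovers their upper bound, and gives the Fisher information exactly when the shortened codes are disjoint or the code is linear.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Entanglement can make a sensor far more precise, but the gain is fragile: a GHZ state carries no phase information once one of its qubits is lost.
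One remedy is to correct errors while the sensor runs \cite{Kessler,Dur,Zhou}.
A less demanding one is to leave the errors uncorrected, and to choose a probe state that stays sensitive in spite of them.

Several families of states are known to tolerate the loss of a few qubits in this passive way.
They include random symmetric states \cite{Oszmaniec}, explicit permutation-invariant states \cite{OSM}, and certain graph states \cite{SM}.
Ouyang and Rengaswamy \cite{OR} linked the question to classical coding theory.
Their main theorem says that a superposition of codewords remains a good probe after erasures if its shortened codes are disjoint and have widely spread weights.
Novak and Rengaswamy \cite{NR} later studied such probes, for linear codes, under dephasing and bit flips.

In this paper, we give a simpler proof of the theorem of Ouyang and Rengaswamy.
The proof also shows that the disjointness hypothesis can be dropped.

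\subsection{Field-sensing with erased qubits}

We use the model of \cite{OR}.
A probe state is prepared on $n$ qubits, and the qubits in a known set $E\subsetneq\{1,\dots,n\}$ of size $t$ are traced out.
Let $\rho$ be the state of the remaining qubits.
The field turns it into
\begin{align}
\rho_\theta=e^{-i\theta H}\rho\, e^{i\theta H},\qquad H=Z_1+\dots+Z_{n-t},
\end{align}
and the task is to estimate $\theta$.
Writing $w_\bx$ for the Hamming weight of $\bx\in\{0,1\}^{n-t}$, we have
\begin{align}
H|\bx\>=(n-t-2w_\bx)|\bx\>. \label{eq:H}
\end{align}

\subsection{The quantum Fisher information}

Let $\dot\rho=-i[H,\rho]$ be the derivative of $\rho_\theta$ at $\theta=0$.
A symmetric logarithmic derivative (SLD) is a Hermitian matrix $L$ that solves the first equation below, and the second defines the quantum Fisher information (QFI):
\begin{align}
\dot\rho=\tfrac12(L\rho+\rho L),\qquad Q=\tr(\rho L^2). \label{eq:def}
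\end{align}
This is the standard definition \cite{Helstrom,BC}, and the one adopted in \cite{OR}.
An SLD always exists, and all SLDs give the same $Q$.
Conjugating \eqref{eq:def} by $e^{-i\theta H}$ shows that $Q$ is the same at every $\theta$, so nothing is lost by working at $\theta=0$.
The QFI matters because of the quantum Cram\'er--Rao bound, by which a locally unbiased estimator of $\theta$ from one copy of the state has variance at least $1/Q$.

\subsection{Codes, shortened codes and probe states}

A binary code is any nonempty set $C\subseteq\{0,1\}^n$, linear or not.
Its probe state is
\begin{align}
|\psi_C\>=\frac1{\sqrt{|C|}}\sum_{\mathbf c\in C}|\mathbf c\>.
\end{align}
From now on $\rho=\tr_E|\psi_C\>\<\psi_C|$, and $Q_E(C)$ denotes its QFI.

Write a codeword as $(\bz,\bx)$, where $\bz$ lists its bits in $E$ and $\bx$ lists the others.
The shortened codes and their relative sizes are
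\begin{align}
C_\bz=\{\bx:(\bz,\bx)\in C\},\qquad p_\bz=\frac{|C_\bz|}{|C|}.
\end{align}
Sums over $\bz$ run over those $\bz\in\{0,1\}^t$ for which $C_\bz$ is nonempty.
Let $\mu_\bz$ and $V_\bz$ be the mean and the variance of $w_\bx$ for a uniformly random $\bx\in C_\bz$.
Including the erased bits in the weight only adds a constant, so $V_\bz$ is also the quantity written $\operatorname{Var}(\mathcal X_{C,\bz,E})$ in \cite{OR}.
That paper calls $C$ \emph{$t$-disjoint with respect to $E$} if the sets $C_\bz$ are pairwise disjoint.
This is the case, for instance, when the minimum distance of $C$ exceeds $t$.

\subsection{The main result and what its proof needs}

The main theorem of Ouyang and Rengaswamy \cite[Theorem 4]{OR} states that if $C$ is $t$-disjoint with respect to $E$, then
\begin{align}
Q_E(C)\ge 8\sum_\bz p_\bz^2V_\bz. \label{eq:main}
\end{align}
We prove \eqref{eq:main} for every binary code $C$ and every $E\subsetneq\{1,\dots,n\}$.

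The proof in \cite{OR}, which is the only published one that we know of, starts from a commutator bound quoted from \cite{Oszmaniec}.
It uses disjointness to compute $\rho^2$, expands $\tr(\rho^2H^2)$ and $\tr(\rho H\rho H)$ separately in weight enumerators, and finds the variances after cancellation.
An expert might instead split $\rho$ into pure states lying in orthogonal $H$-invariant subspaces, and then quote the additivity of the QFI under direct sums and the formula for the QFI of a pure state \cite{TA}.
Both routes rely on a block decomposition of $\rho$, and both import results about the QFI.

Our proof needs neither.
It reads off the entries of $\dot\rho$ in the computational basis and adds up their squared moduli.
Every term is nonnegative, so there is nothing to cancel and no orthogonality to check.
Besides the definition \eqref{eq:def}, it uses $\rho^2\le\rho$, the triangle inequality, $N^2\ge N$ for integers $N$, and the expression of a variance as an average over pairs.

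Some of the ingredients are known.
The Hilbert--Schmidt norm of $\dot\rho$ is used to bound the QFI in \cite{GY,OSM,OR}, and we reprove that bound in one line.
G\"arttner, Hauke and Rey \cite{GHR} read this norm entry by entry in the eigenbasis of the generator, as the second moment of the multiple-quantum coherence spectrum.
What we add is that for an erased code state the entries are counts, so that this reading gives \eqref{eq:main} at once and without any hypothesis on the code.

The paper is arranged as follows.
Section~\ref{sec:warmup} shows the count on a Reed--Muller code.
Sections~\ref{sec:entries} and~\ref{sec:lower} contain the whole proof of \eqref{eq:main}, and nothing after Theorem~\ref{thm:lower} is needed for it.
Section~\ref{sec:upper} recovers the upper bound of \cite{OR}, and shows that $Q_E(C)=16\sum_\bz p_\bz V_\bz$ if $C$ is $t$-disjoint or linear.
For those codes, Section~\ref{sec:observable} gives an optimal observable.
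Section~\ref{sec:examples} works out examples, and Section~\ref{sec:discussion} concludes.

\section{Bounding the QFI after erasures}\label{sec:bounds}

We write $\|A\|_2^2=\tr(A^\dagger A)$ for the sum of the squared moduli of the entries of a matrix $A$.

\subsection{Example: One erasure on a Reed--Muller probe state}\label{sec:warmup}

Let $C$ be the Reed--Muller code $\mathrm{RM}(1,3)$, which has $16$ codewords of length $8$, and erase one qubit.
The shortened code $C_0$ has one word of weight $0$ and seven of weight $4$, while $C_1$ has one word of weight $7$ and seven of weight $3$.
The $(\bx,\by)$ entry of $\rho$ is $1/16$ if $\bx$ and $\by$ lie in the same shortened code, and $0$ otherwise.
The field multiplies this entry by $e^{2i\theta(w_\bx-w_\by)}$.

Each shortened code has $14$ ordered pairs of words with unequal weights, and these weights always differ by $4$.
Hence $\dot\rho$ has $28$ nonzero entries, each of modulus $2\cdot4/16=1/2$, and $\|\dot\rho\|_2^2=7$.
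This is the lower bound computed in \cite[Sec.~II\,A]{OR}.
The general proof is the same count.

\subsection{The entries of a general erased probe state}\label{sec:entries}

For $\bx,\by\in\{0,1\}^{n-t}$, let $N_{\bx\by}$ be the number of $\bz$ for which $C_\bz$ contains both $\bx$ and $\by$.
The definition of the partial trace and \eqref{eq:H} give
\begin{align}
\<\bx|\rho|\by\>=\sum_\bz\<\bz,\bx|\psi_C\>\<\psi_C|\bz,\by\>=\frac{N_{\bx\by}}{|C|},
\qquad
\<\bx|\dot\rho|\by\>=2i(w_\bx-w_\by)\frac{N_{\bx\by}}{|C|}. \label{eq:entries}
\end{align}

\subsection{Lower bounds from differences of weights}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every nonempty $C\subseteq\{0,1\}^n$ and every $E\subsetneq\{1,\dots,n\}$,
\begin{align}
Q_E(C)\ge 8\sum_\bz p_\bz^2V_\bz.
\end{align}
\end{theorem}

\begin{proof}
Since $\rho\ge\rho^2$, and since $\dot\rho$ is the average of $\rho L$ and its adjoint,
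\begin{align}
Q_E(C)=\tr(L\rho L)\ge\tr(L\rho^2L)=\|\rho L\|_2^2\ge\|\dot\rho\|_2^2. \label{eq:step1}
\end{align}
By \eqref{eq:entries} and $N_{\bx\by}^2\ge N_{\bx\by}$,
\begin{align}
\|\dot\rho\|_2^2
=\frac4{|C|^2}\sum_{\bx,\by}N_{\bx\by}^2(w_\bx-w_\by)^2
\ge\frac4{|C|^2}\sum_\bz\sum_{\bx,\by\in C_\bz}(w_\bx-w_\by)^2
=8\sum_\bz p_\bz^2V_\bz. \label{eq:step2}
\end{align}
In the last step the inner sum equals $2|C_\bz|^2V_\bz$, because the mean squared difference of two independent copies of a random variable is twice its variance.
\end{proof}

\begin{remark}\label{rem:16}
The constant $8$ can be raised to $16$ by replacing \eqref{eq:step1} with the known inequality $Q\ge2\|\dot\rho\|_2^2$ \cite{GY}.
To check that inequality, work in an eigenbasis of $\rho$, with eigenvalues $\lambda_a$.
There \eqref{eq:def} reads $\dot\rho_{ab}=\frac12(\lambda_a+\lambda_b)L_{ab}$ and $Q=\sum_{a,b}\frac12(\lambda_a+\lambda_b)|L_{ab}|^2$.
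Now compare term by term, using $\lambda_a+\lambda_b\le1$ for $a\ne b$, and $\dot\rho_{aa}=-i[H,\rho]_{aa}=0$.
Section~\ref{sec:overlap} shows that $16$ cannot be improved.
\end{remark}

The boosting lemma \cite[Lemma 5]{OR} now also holds without its disjointness hypothesis.

\begin{corollary}\label{cor:boost}
Let $D$ be a binary code of length $m$, and let $C$ be the code of length $n=mr$ obtained by repeating every bit $r$ times.
Suppose that the blocks that meet $E$ form a set $F\subsetneq\{1,\dots,m\}$.
Let $p'_\bu$ and $V'_\bu$ be the relative sizes and the weight variances of the shortened codes of $D$ with respect to $F$.
Then
\begin{align}
Q_E(C)\ge8r^2\sum_\bu (p'_\bu)^2V'_\bu.
\end{align}
\end{corollary}

\begin{proof}
Two words of $C$ agree on $E$ exactly when the corresponding words of $D$ agree on $F$.
So the two codes split into corresponding classes of equal sizes.
Repetition multiplies the weight of a codeword by $r$, and hence the variance in each class by $r^2$.
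Apply Theorem~\ref{thm:lower}.
\end{proof}

In particular, if $D$ and $F$ are fixed and some $V'_\bu$ is positive, then $Q_E(C)=\Omega(n^2)$, however many qubits are erased within the blocks of $F$.

\subsection{Upper bounds from a sum of squares}\label{sec:upper}

In the next theorem, the rightmost expression is the upper bound obtained in \cite[Theorem 7]{OR} for $t$-disjoint codes.
The first inequality is an instance of the convexity of the QFI, and its equality case is an instance of additivity under direct sums; see \cite{TA,TP} for these properties.
We do not assume them, since a single identity yields both statements.

\begin{theorem}\label{thm:upper}
For every nonempty $C\subseteq\{0,1\}^n$ and every $E\subsetneq\{1,\dots,n\}$,
\begin{align}
Q_E(C)\le16\sum_\bz p_\bz V_\bz
\le16\sum_\bz p_\bz(V_\bz+\mu_\bz^2)-16\Bigl(\sum_\bz p_\bz\mu_\bz\Bigr)^2. \label{eq:upper}
\end{align}
The first inequality is an equality if any two shortened codes are equal or disjoint.
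This condition holds if $C$ is $t$-disjoint with respect to $E$, and it holds for every $E$ if $C$ is linear.
\end{theorem}

\begin{proof}
The second inequality says that $(\sum_\bz p_\bz\mu_\bz)^2\le\sum_\bz p_\bz\mu_\bz^2$, which is the Cauchy--Schwarz inequality.
For the first, put
\begin{align}
|\psi_\bz\>=\frac1{\sqrt{|C_\bz|}}\sum_{\bx\in C_\bz}|\bx\>,\qquad
|\phi_\bz\>=\frac{4i}{\sqrt{|C_\bz|}}\sum_{\bx\in C_\bz}(w_\bx-\mu_\bz)|\bx\>,\qquad
L_\bz=|\phi_\bz\>\<\psi_\bz|+|\psi_\bz\>\<\phi_\bz|.
\end{align}
Then $\<\psi_\bz|\phi_\bz\>=0$ and $\<\phi_\bz|\phi_\bz\>=16V_\bz$.
The $(\bx,\by)$ entry of $L_\bz$ is $4i(w_\bx-w_\by)/|C_\bz|$ for $\bx,\by\in C_\bz$, and zero otherwise.
So \eqref{eq:entries} becomes
\begin{align}
\rho=\sum_\bz p_\bz|\psi_\bz\>\<\psi_\bz|,\qquad \dot\rho=\frac12\sum_\bz p_\bz L_\bz. \label{eq:mixture}
\end{align}
For any SLD $L$, \eqref{eq:def} gives $Q_E(C)=\tr(\rho L^2)=\tr(\dot\rho L)$.
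By \eqref{eq:mixture}, these two traces are $\sum_\bz p_\bz\|L|\psi_\bz\>\|^2$ and $\sum_\bz p_\bz\operatorname{Re}\<\phi_\bz|L|\psi_\bz\>$.
Expanding the squares therefore shows that
\begin{align}
\sum_\bz p_\bz\bigl\||\phi_\bz\>-L|\psi_\bz\>\bigr\|^2=16\sum_\bz p_\bz V_\bz-Q_E(C), \label{eq:gap}
\end{align}
which proves the first inequality.

Now suppose that any two shortened codes are equal or disjoint.
Let $L_\star$ be the sum of the $L_\bz$, with one term for each distinct shortened code.
Vectors that belong to distinct shortened codes have disjoint supports, so $L_\star|\psi_\bz\>=|\phi_\bz\>$ for every $\bz$.
By \eqref{eq:mixture}, $L_\star$ is then an SLD, and the left side of \eqref{eq:gap} vanishes for $L=L_\star$.
Finally, if $C$ is linear, the nonempty $C_\bz$ are cosets of the subspace $C_{\mathbf 0}$, and so they are equal or disjoint.
\end{proof}

\section{An optimal observable}\label{sec:observable}

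Assume that any two shortened codes are equal or disjoint, and that $Q=Q_E(C)$ is positive.
The SLD found above is
\begin{align}
L_\star=4i\sum_{B}\frac1{|B|}\sum_{\bx,\by\in B}(w_\bx-w_\by)|\bx\>\<\by|,
\end{align}
where $B$ runs over the distinct nonempty shortened codes.
As usual, an SLD supplies an optimal measurement \cite{BC}.
Indeed, for $M=L_\star/Q$, the definition \eqref{eq:def} gives
\begin{align}
\tr(\rho M)=\frac{\tr\dot\rho}{Q}=0,\qquad \tr(\dot\rho M)=1,\qquad \tr(\rho M^2)=\frac1Q.
\end{align}
The outcome of measuring $M$ is thus a locally unbiased estimator at $\theta=0$, and it attains the Cram\'er--Rao bound there.

The observable proposed in \cite[Sec.~III]{OR} is $i[\rho,H]=\frac12\sum_\bz p_\bz L_\bz$.
For a linear code, the nonzero $p_\bz$ are all equal, and each $B$ arises from the same number of strings $\bz$, namely the number of codewords supported inside $E$.
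That observable is then a positive multiple of $L_\star$.
After rescaling, it is therefore exactly optimal at $\theta=0$.

\section{Examples}\label{sec:examples}

\subsection{Linear codes and repeated Reed--Muller codes}

For a linear code, Theorem~\ref{thm:upper} reduces the QFI to a count of equal columns.
Without erasures, this is the count of weight-two dual codewords in \cite{NR}.
Related counts for graph states, with and without erasures, appear in \cite{SM}.

\begin{corollary}\label{cor:linear}
Let $C$ be a binary linear code whose generator matrix has columns $\bg_1,\dots,\bg_n$, let $E\subsetneq\{1,\dots,n\}$, and let $S$ be the span of the columns indexed by $E$.
Then
\begin{align}
Q_E(C)=4\,\bigl|\{(j,l)\in\{1,\dots,n\}^2:\ \bg_j=\bg_l\notin S\}\bigr|.
\end{align}
\end{corollary}

\begin{proof}
Let $\bu$ be a uniformly random message and put $s_j=(-1)^{\bu\cdot\bg_j}$, so that the codeword has weight $\frac12(n-\sum_js_j)$.
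Given the erased bits, $s_j$ is determined if $\bg_j\in S$, and has mean zero otherwise.
The weight therefore differs from its conditional mean by $-\frac12\sum_{j:\,\bg_j\notin S}s_j$, and Theorem~\ref{thm:upper} gives
\begin{align}
Q_E(C)=16\sum_\bz p_\bz V_\bz=4\,\mathbb E\Bigl[\Bigl(\sum_{j:\,\bg_j\notin S}s_j\Bigr)^2\Bigr].
\end{align}
It remains to note that $\mathbb E[s_js_l]$ is $1$ if $\bg_j=\bg_l$, and $0$ otherwise.
\end{proof}

Take $\mathrm{RM}(1,3)$ with every bit repeated $r$ times.
Its columns are the vectors $(1,\mathbf v)$ with $\mathbf v\in\mathbb F_2^3$, each occurring $r$ times.
Such a column lies in $S$ exactly when $\mathbf v$ lies in the affine hull of the points that label the damaged blocks.
If this hull has $h$ points, then $Q_E(C)=4(8-h)r^2$.

With one, two or three damaged blocks, the QFI is thus $28r^2$, $24r^2$ or $16r^2$.
The corresponding lower bounds in \cite[Sec.~IV\,A]{OR} are $7r^2$, $3r^2$ and $r^2$.
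With no erasures and $r=1$ the QFI is $32$.
The value $16$ given for this case in \cite[Sec.~II\,A]{OR} is $\|\dot\rho\|_2^2$, which for a pure state is half of the QFI defined by \eqref{eq:def}.

\subsection{A code with overlapping shortened codes}\label{sec:overlap}

Let $C=\{00,01,10\}$ and erase the first qubit.
Then $C_0=\{0,1\}$ and $C_1=\{0\}$ are neither equal nor disjoint, and $p_0=2/3$, $V_0=1/4$, $V_1=0$.
In terms of Pauli matrices,
\begin{align}
\rho=\tfrac12I+\tfrac13X+\tfrac16Z,\qquad \dot\rho=\tfrac23Y.
\end{align}
Hence $L=\frac43Y$ is an SLD, and $Q_E(C)=16/9$.
This equals $16\sum_\bz p_\bz^2V_\bz$, so the constant in Remark~\ref{rem:16} is the best possible.
It is smaller than $16\sum_\bz p_\bz V_\bz=8/3$.
The exact formula of Theorem~\ref{thm:upper} therefore does need a hypothesis on the code, although the lower bound does not.

\section{Discussions}\label{sec:discussion}

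The lower bound of Ouyang and Rengaswamy comes down to a count of pairs.
Two codewords that agree on the erased positions keep their mutual coherence, and the field rotates this coherence at a rate proportional to the difference of their weights.
Summing the squared rates gives the variances.
When shortened codes overlap, several pairs contribute to the same matrix entry with the same sign, which can only increase the sum.
This is why no condition on the minimum distance is required.

Two questions remain.
First, for nonlinear codes whose shortened codes overlap partially, we have only located the QFI between $16\sum_\bz p_\bz^2V_\bz$ and $16\sum_\bz p_\bz V_\bz$, and it would be useful to estimate the gap \eqref{eq:gap} from the pattern of overlaps.
Second, the count relies on all amplitudes of the probe having the same phase.
With general phases, overlapping contributions can cancel, and we do not know which choices of phases preserve a bound of this kind.

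\begin{thebibliography}{99}

\bibitem{Kessler}
E.~M. Kessler, I.~Lovchinsky, A.~O. Sushkov, and M.~D. Lukin, ``Quantum error correction for metrology,'' Phys. Rev. Lett. \textbf{112}, 150802 (2014).

\bibitem{Dur}
W.~D\"ur, M.~Skotiniotis, F.~Fr\"owis, and B.~Kraus, ``Improved quantum metrology using quantum error correction,'' Phys. Rev. Lett. \textbf{112}, 080801 (2014).

\bibitem{Zhou}
S.~Zhou, M.~Zhang, J.~Preskill, and L.~Jiang, ``Achieving the Heisenberg limit in quantum metrology using quantum error correction,'' Nat. Commun. \textbf{9}, 78 (2018).

\bibitem{Oszmaniec}
M.~Oszmaniec, R.~Augusiak, C.~Gogolin, J.~Ko{\l}ody\'nski, A.~Ac\'in, and M.~Lewenstein, ``Random bosonic states for robust quantum metrology,'' Phys. Rev. X \textbf{6}, 041044 (2016).

\bibitem{OSM}
Y.~Ouyang, N.~Shettell, and D.~Markham, ``Robust quantum metrology with explicit symmetric states,'' IEEE Trans. Inf. Theory \textbf{68}, 1809 (2022).

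\bibitem{SM}
N.~Shettell and D.~Markham, ``Graph states as a resource for quantum metrology,'' Phys. Rev. Lett. \textbf{124}, 110502 (2020).

\bibitem{OR}
Y.~Ouyang and N.~Rengaswamy, ``Describing quantum metrology with erasure errors using weight distributions of classical codes,'' Phys. Rev. A \textbf{107}, 022620 (2023), arXiv:2007.02859.

\bibitem{NR}
O.~Novak and N.~Rengaswamy, ``Explaining robust quantum metrology by counting codewords,'' arXiv:2503.15743.

\bibitem{Helstrom}
C.~W. Helstrom, \emph{Quantum Detection and Estimation Theory} (Academic Press, 1976).

\bibitem{BC}
S.~L. Braunstein and C.~M. Caves, ``Statistical distance and the geometry of quantum states,'' Phys. Rev. Lett. \textbf{72}, 3439 (1994).

\bibitem{TA}
G.~T\'oth and I.~Apellaniz, ``Quantum metrology from a quantum information science perspective,'' J. Phys. A \textbf{47}, 424006 (2014).

\bibitem{GY}
D.~Girolami and B.~Yadin, ``Witnessing multipartite entanglement by detecting asymmetry,'' Entropy \textbf{19}, 124 (2017).

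\bibitem{GHR}
M.~G\"arttner, P.~Hauke, and A.~M. Rey, ``Relating out-of-time-order correlations to entanglement via multiple-quantum coherences,'' Phys. Rev. Lett. \textbf{120}, 040402 (2018).

\bibitem{TP}
G.~T\'oth and D.~Petz, ``Extremal properties of the variance and the quantum Fisher information,'' Phys. Rev. A \textbf{87}, 032324 (2013).

\end{thebibliography}

\end{document}
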